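# The gap parameter forces a Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A recently proposed defense against data poisoning minimizes a loss on $\mathbb R^d$ over a sequence of random $k$-planes. Its analysis replaces the usual structural assumptions by one hypothesis, a positive *gap parameter* $\theta$. We ask what this hypothesis says about the loss. We show that every coercive, locally Lipschitz loss with a gap, convex or not, satisfies a Łojasiewicz error bound. The exponent is an explicit function of $\theta$, $k$ and $d$, and it is asymptotically optimal as $\theta\to0$. We deduce that the minimizers are Hölder stable under poisoning, and we prove that the iterates converge to a single minimizer at a geometric rate. For merely continuous losses, a Kakeya-type construction shows that a gap gives no modulus of stability. Finally, we determine which smooth convex losses have a gap, and which analytic losses with a unique minimizer do.

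## 1 Introduction

We study the random walk introduced in *A new stochastic optimization technique for combating data poisoning attacks* (Anonymous, n.d.). Each step minimizes the loss exactly on random $k$-planes through the current point. The gap parameter compares the variance of this restricted minimum with the square of its range. When it is bounded below, the loss values converge linearly. The authors also hypothesize, with experimental support, that the gap controls the robustness of a minimizer to poisoned data.

The gap is defined through loss values alone, whereas robustness concerns distances between models. This suggests our question: *what does a positive gap force on the shape of the loss?*

**Difficulty of the problem.** For gradient descent with a small fixed step size, a small decrease in the loss means a short step. The walk has no such property, since it can jump to a distant well for an arbitrarily small gain. Linear convergence of the values is also not enough. It holds for $|x|^2e^{-1/|x|^2}$, which vanishes to infinite order at its minimizer. Moreover, any compact set can be the set of minimizers of a smooth loss.

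**Our approach.** A large variance has two consequences: many planes are better than the worst plane, and many planes are *not much* better. The existing convergence proof uses the first. We use the second to show that low sublevel sets have holes in their projections at many levels. Such sets are almost invisible from a distance. The progress promised by the first consequence must therefore be made nearby, and a chain of short steps leads to a minimizer.

**Significance of the results.** The gap was proposed as an alternative to conditions of Łojasiewicz type, and we show that it implies one. This proves a quantitative form of the robustness hypothesis and also shows its limits. For a smooth loss with a unique minimizer and a gap of constant size, the stability exponent is of order exactly $k/d$.

**Organization of this paper.** Sections 2 and 3 cover earlier work and notation. Section 4 states the main theorems and Section 5 presents the technique. Section 6 treats poisoning, Section 7 classifies convex and analytic losses, and Section 8 concludes. The proofs are in Appendix A.

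## 2 Related Work

**Random subspace methods.** The closest works are Anonymous (n.d.) and Gupta et al. (2026). The latter treats continuous losses and a variant of the walk that uses linear subspaces. Both assume a gap and bound loss values. Neither derives a bound on distances, and Gupta et al. leave aside the question of when their gap is positive. Stich et al. (2013) and Kozak et al. (2019) obtain rates for related methods from convexity or Polyak–Łojasiewicz assumptions. Cartis et al. (2023) prove global convergence of values by bounding the probability of hitting a sublevel set from below. We need upper bounds on such probabilities.

**Error bounds.** Łojasiewicz (1959) proved that an analytic function locally dominates a power of the distance to its zero set. Inequalities of this type are the standard route to convergence of iterates (Absil et al., 2005; Bolte et al., 2017). Without them, exact line search can fail to converge even for smooth convex losses (Bolte & Pauwels, 2022).

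Two converse results are close in spirit to ours. The Polyak–Łojasiewicz condition implies quadratic growth (Karimi et al., 2016). So does linear convergence of gradient descent on a smooth convex loss (Necoara et al., 2019). Both concern local dynamics and exclude spurious local minima, which a gap allows.

**Geometric measure theory.** We borrow the energy method for projections (Kaufman, 1968; Mattila, 1995). The idea that holes at many scales make a set small underlies mean porosity (Koskela & Rohde, 1997). Our Lemma 15 is a form of the exponential maximal estimate of Fefferman & Stein (1971). Our counterexample adapts the Venetian blind construction of sets with prescribed projections (Talagrand, 1980; Falconer, 1986).

## 3 Preliminaries

**Notation.** Fix $1\le k<d$ and put $n=d-k$. A *loss* is a continuous function $\ell:\mathbb R^d\to\mathbb R$ that tends to infinity at infinity, normalized so that $\min\ell=0$. Write
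$$Z=\{\ell=0\},\qquad D(x)=\operatorname{dist}(x,Z),\qquad K_t=\{\ell\le t\}.$$
The *Łojasiewicz exponent* $q^*(\ell)$ is the infimum of the $q>0$ such that $\ell\ge cD^q$ near $Z$ for some $c>0$.

Balls $B(x,r)$ are closed, and $|A|$ denotes Lebesgue measure. The positive constants $c,C$ may change from line to line. They may depend on $d,k,\theta,\ell$ and on fixed exponents, but not on points, radii or levels. We write $f\asymp g$ for $cg\le f\le Cg$.

**Random planes.** Let $\eta$ be uniform on the Grassmannian $G_{k,d}$, and let $\pi_\eta$ be the orthogonal projection onto $\eta^\perp$. Define
$$L(x,\eta)=\min_{y\in x+\eta}\ell(y),\qquad M(x)=\max_\eta L(x,\eta),\qquad \Phi(x,r)=\max_{y\in B(x,r)}M(y).$$
Translating or rotating a minimizing point along with its plane shows that these functions are continuous, and that $M$ is locally Lipschitz if $\ell$ is. Since $L(x,\eta)$ depends only on the plane,
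$$L(x,\eta)\le M(y)\le\ell(y)\qquad\text{for all }y\in x+\eta.\tag{1}$$

Let $S$ be the sine of the angle between $\eta$ and a fixed line. Then $S^2$ has the $\mathrm{Beta}(n/2,k/2)$ distribution, and
$$\operatorname{dist}(z,x+\eta)\overset{\rm law}{=}|z-x|\,S,\qquad \mathbb P(S\le u)\asymp u^n\quad(0<u\le1).\tag{2}$$

**The gap.**

**Definition 1** *A loss has gap $\theta>0$ if $Z$ has a neighborhood $U$ such that, for all $x\in U\setminus Z$,*
$$M(x)>0\quad\text{and}\quad\Theta(x):=\frac{\operatorname{Var}L(x,\eta)}{2M(x)^2}\ge\theta .$$

This is the function $\Theta$ of Anonymous (n.d.), because $\min_\eta L(x,\eta)=0$. We center the $L^2$ norm in the numerator, as the sampling lemmas of that paper require and as Gupta et al. (2026) do explicitly. Thus $\theta\le1/8$. We assume the bound only near $Z$, so a global gap is more than enough.

Put $a=\sqrt\theta$. The variance is the least mean square deviation from a constant, so at every point of $U$,
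$$\mathbb EL^2\ge2\theta M^2,\qquad \mathbb E(M-L)^2\ge2\theta M^2.\tag{3}$$
As $0\le L\le M$, this gives
$$\mathbb P(L\ge aM)\ge\theta,\qquad \mathbb P\big(L\le(1-a)M\big)\ge\theta,\qquad \mathbb EL\le(1-2\theta)M.\tag{4}$$
To verify a gap we use the elementary bound
$$\operatorname{Var}L\ge(v-u)^2\,\mathbb P(L\le u)\,\mathbb P(L\ge v)\qquad(u<v).\tag{5}$$
For a loss with a gap, we fix $R_0\in(0,1)$ with $\{D\le100R_0\}\subset U$, and $t_*\in(0,1/e)$ with $K_{t_*}\subset\{D\le R_0\}$.

**Energy.** For a measure $\mu$, let $I(\mu)=\iint|z-w|^{-n}\,d\mu(z)\,d\mu(w)$.

**Lemma 2** *[Theorem 9.7 in Mattila (1995)] Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ with $I(\mu)<\infty$. For almost every $\eta$, its image under $\pi_\eta$ has a density $f_\eta$, and $\mathbb E\|f_\eta\|_2^2\le C(d,k)\,I(\mu)$.*

**Noise model.** A poisoned loss is $\tilde\ell=\ell+\epsilon h$, where $h\ge0$ is continuous and $h\le1$ on $K_{t_*}$. This models injected samples with average loss $h$ and relative weight $\epsilon\in(0,1)$. The adversary may choose $h$ with full knowledge of $\ell$, and $\tilde\ell$ need not have a gap.

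## 4 Our Results

### 4.1 Error Bound

Let $p=p(\theta,k,d)>0$ be the unique solution of
$$\mathbb ES^{2p}=\frac{\Gamma(n/2+p)\,\Gamma(d/2)}{\Gamma(n/2)\,\Gamma(d/2+p)}=2\theta.\tag{6}$$

**Theorem 3** *Let $\ell$ be a locally Lipschitz loss with gap $\theta$. For every $q>p$ and every bounded set, there is $c>0$ such that on this set*
$$\ell(x)\ge c\operatorname{dist}(x,Z)^q .$$
*Moreover,*
$$p\le\frac d2\Big((2\theta)^{-2/k}-1\Big)\le\frac{d}{8\theta^2k},$$
*and $Z$ has Hausdorff dimension at most $d-k-\beta$ for some $\beta=\beta(\theta,k,d)>0$.*

The exponent is optimal in two senses.

**Theorem 4** *(i) Fix $k$ and $d$. The loss $|x|^s$ has Łojasiewicz exponent $s$ and a gap $\theta_s$ with $p(\theta_s,k,d)/s\to1$ as $s\to\infty$.*

*(ii) Every smooth loss with a unique minimizer and gap $\theta$ satisfies $q^*(\ell)\ge\sqrt{8\theta}\,d/(k+1)$.*

The proofs are in Appendices A.5 and A.6. We make three remarks.

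1. Nothing is assumed about critical points or about the shape of $Z$. Nonsmooth objectives such as the regularized hinge loss are allowed.
2. The exponent $p$ does not depend on the Lipschitz constant. Nevertheless, continuity alone is not enough (Theorem 12).
3. For fixed $\theta$, every loss in Theorem 4(ii) has $q^*$ of order $d/k$. When $k\ll d$, a gap of constant size therefore forces a very flat minimum.

### 4.2 Convergence of the Iterates

Given $x_i$, the walk draws $T\ge1$ independent copies of $\eta$. It then takes $x_{i+1}$ to be a minimizer of the loss on the union of the planes $x_i+\eta$, breaking ties by any measurable rule.

For any loss and any $t>0$, the walk almost surely enters $\{\ell<t\}$ and stays there. Indeed, it remains in a bounded set, so by (2) each step hits a fixed ball inside $\{\ell<t\}$ with probability bounded below. This leaves open whether it jumps between different wells forever. A gap rules that out.

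**Theorem 5** *Let $\ell$ be a locally Lipschitz loss with gap $\theta$. For every $x_0$ and $T$, the walk almost surely has finite length and converges to a point $x_\infty\in Z$, with*
$$\limsup_{i\to\infty}|x_i-x_\infty|^{1/i}\le(1-2\theta)^{1/p}.$$

We prove this in Appendix A.7.

## 5 Main theoretical technique

Throughout this section $\ell$ has gap $\theta$. We work with $M$ rather than $\ell$. By (1), the two functions have the same minimum on every plane. The first lemma says that $M$ grows like a polynomial.

**Lemma 6** *Let $q>p$. If $B(x,R)\subset U$ and $0<r\le R$, then*
$$\Phi(x,R)\le(2\theta-\mathbb ES^{2q})^{-1/2}(R/r)^q\,\Phi(x,r).$$
*Furthermore, $Z$ has empty interior, and $\Phi(x,r)\ge cr^q$ whenever $D(x)\le R_0$ and $r\le R_0$.*

In particular, $\Phi(x,2r)\le\Delta\,\Phi(x,r)$ whenever $B(x,2r)\subset U$, for some $\Delta=\Delta(\theta,k,d)\ge1$. The next lemma is the central step. It says that the set where $M$ is far below its local maximum has small capacity.

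**Lemma 7** *There is $\beta=\beta(\theta,k,d)\in(0,1)$ with the following property. If $B(x,5\rho)\subset U$ and $t>0$, then every probability measure $\mu$ on $B(x,\rho)\cap\{M\le t\}$ satisfies*
$$I(\mu)\ge c\rho^{-n}\big(\Phi(x,\rho)/t\big)^\beta .$$

**From capacity to visibility.** The walk looks at a sublevel set from one particular point, which could be exceptional. Lipschitz continuity lets us control every viewpoint at the cost of a logarithm.

**Lemma 8** *Suppose that $B(y,10\rho)\subset U$ and that $M$ is $G$-Lipschitz on $B(y,2\rho)$. Let $x\in\mathbb R^d$, $t>0$, and $F=\{z\in K_t\cap B(y,\rho):|z-x|\ge\rho/2\}$. Then, with $C$ independent of $G$,*
$$\mathbb P(x+\eta\text{ meets }F)\le C\Big(\frac t{\Phi(y,\rho)}\Big)^\beta\log\Big(2+\frac{G\rho}t\Big).$$

**Corollary 9** *Let $\ell$ be locally Lipschitz. If $D(x)\le R_0$, $0<t\le t_*$ and $t^2\le\rho\le R_0$, then*
$$\mathbb P\big(x+\eta\text{ meets }K_t\setminus B(x,\rho)\big)\le C\Big(\frac t{\Phi(x,\rho)}\Big)^\beta\log^2\frac1t .$$

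### 5.1 Using Corollary 9 to prove Theorem 3

By (4), a fraction $\theta$ of the planes through $x$ make definite progress. Once the bound in Corollary 9 is below $\theta$, one of them makes this progress inside $B(x,\rho)$. Iterating gives an inequality of Harnack type.

**Lemma 10** *Let $\ell$ be locally Lipschitz. For all $x\notin Z$ sufficiently close to $Z$,*
$$\Phi(x,D(x))\le C\,M(x)\log^{3/\beta}\frac1{M(x)} .$$

By Lemma 6 the left side is at least $cD(x)^q$, which yields the error bound. The statements of this section are proved in Appendices A.1–A.4.

## 6 Robustness

### 6.1 Stability under poisoning

**Theorem 11** *Let $\ell$ be a locally Lipschitz loss with gap $\theta$, and run the walk on $\tilde\ell=\ell+\epsilon h$.*

*(i) Let $q>p$, $\gamma\in(0,1)$ and $\tilde\ell(x_0)\le t_*$. With probability at least $1-\gamma$,*
$$\operatorname{dist}(x_i,Z)\le C(\epsilon/\gamma)^{1/q}\qquad\text{for all }i\ge\frac{\log(1/\epsilon)}{2\theta},$$
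*where $C$ does not depend on $\epsilon$, $\gamma$ or $h$.*

*(ii) Let $0<s<q^*(\ell)$. There are arbitrarily small $\epsilon$, and corresponding functions $0\le h\le1$, for which almost surely $\operatorname{dist}(x_i,Z)\ge\epsilon^{1/s}$ for all large $i$.*

The proof is in Appendix A.8. The stability belongs to the loss: any method that reaches a value $\tilde\ell=O(\epsilon)$ ends within $O(\epsilon^{1/q})$ of $Z$.

Anonymous (n.d.) approaches robustness through the gap of a clipped loss $\max(\ell,\alpha')$, with $\alpha'>\min\ell$. The minimizers of a clipped loss form a set with nonempty interior, so by Lemma 6 such a loss has no gap in the sense of Definition 1. Theorem 11 uses only the gap of the clean loss.

### 6.2 Continuity is not enough

Linear convergence of the loss values follows from (4) for any continuous loss with a gap. Stability does not.

**Theorem 12** *For all $1\le k<d$ there is $\theta>0$ with the following property. For every function $\omega:(0,\infty)\to(0,\infty)$, some continuous loss with gap $\theta$ has points $y_j\notin Z$ with*
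$$D(y_j)\to0\qquad\text{and}\qquad\ell(y_j)\le\omega(D(y_j)).$$

The construction, in Appendix A.9, uses a semi-transparent set of minimizers. From every nearby point outside it, a fixed fraction of the planes hit it and a fixed fraction miss it.

## 7 Which losses have a gap?

### 7.1 Convex losses

**Theorem 13** *A smooth convex loss has a gap if and only if $\dim Z<d-k$ and, for some $\kappa$ and all $x$ near $Z$,*
$$|\nabla\ell(x)|\operatorname{dist}(x,Z)\le\kappa\,\ell(x).\tag{7}$$

Condition (7) does not involve $k$. A smooth convex loss with a gap for one value of $k$ therefore has a gap for every $k<d-\dim Z$.

The condition also makes a classical method converge linearly near $Z$. For the step $x^+=x-\ell(x)\nabla\ell(x)/|\nabla\ell(x)|^2$ of Polyak (1969), convexity and (7) give
$$D(x^+)^2\le D(x)^2-\frac{\ell(x)^2}{|\nabla\ell(x)|^2}\le(1-\kappa^{-2})D(x)^2 .$$

### 7.2 Analytic losses

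**Theorem 14** *A real analytic loss with $Z=\{0\}$ has a gap if and only if $M(x)\asymp|x|^s$ near $0$ for some $s>0$.*

These two theorems are proved in Appendices A.10 and A.11. We give two examples.

The convex polynomial $x_1^2+\dots+x_{d-1}^2+x_d^4$ has $M=\ell$, so it has no gap for any $k$.

The polynomial $x_1^2\cdots x_d^2+|x|^{2m}$, with $m>d$, also vanishes to different orders in different directions, yet it has a gap for every $k$. Each line through $x$ meets a coordinate hyperplane within distance $\sqrt d\,|x|$ of $x$, so $M(x)\le C|x|^{2m}$. A plane perpendicular to $x$ shows that $M(x)\ge|x|^{2m}$.

## 8 Discussion

For locally Lipschitz losses, a gap is a geometric condition. It limits the flatness of the loss and the dimension of its set of minimizers, and it makes the walk settle on one model.

Our exponent $p$ is explicit, but the multiplicative constants depend on the loss and may be poor in high dimension. We do not know whether the logarithm in Lemma 10 is needed for smooth losses. We have also treated only the affine walk, and not the variant with linear subspaces.

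## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.

Anonymous. A new stochastic optimization technique for combating data poisoning attacks. Manuscript, n.d.

J. Bolte, T. P. Nguyen, J. Peypouquet, and B. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.*, 165, 2017.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195, 2022.

C. Cartis, E. Massart, and A. Otemissov. Global optimization using random embeddings. *Math. Program.*, 200, 2023.

L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15, 1986.

K. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 53, 1986.

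C. Fefferman and E. Stein. Some maximal inequalities. *Amer. J. Math.*, 93, 1971.

K. Gupta, S. D. Miller, P. Ravikumar, and R. Venkatesan. Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151, 2026.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Math. Ann.*, 309, 1997.

D. Kozak, S. Becker, A. Doostan, and L. Tenorio. Stochastic subspace descent. arXiv:1904.01145, 2019.

S. Łojasiewicz. Sur le problème de la division. *Studia Math.*, 18, 1959.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

I. Necoara, Yu. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 175, 2019.

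B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 9, 1969.

S. Stich, C. Müller, and B. Gärtner. Optimization of convex functions with Random Pursuit. *SIAM J. Optim.*, 23, 2013.

M. Talagrand. Sur la mesure de la projection d'un compact et certaines familles de cercles. *Bull. Sci. Math.*, 104, 1980.

# A Appendix

## A.1 Proof of Lemma 6

**Proof.** For $s\le R$, choose $w\in B(x,s)$ with $M(w)=\Phi(x,s)$. Apply (1) at the point of $w+\eta$ nearest to $x$. Together with (2) and (3), this gives
$$2\theta\,\Phi(x,s)^2\le\mathbb EL(w,\eta)^2\le\mathbb E\,\Phi(x,sS)^2 .$$
Let $Q=\max_{r\le s\le R}(r/s)^{2q}\Phi(x,s)^2$. Then $\Phi(x,u)^2\le\Phi(x,r)^2+Q(u/r)^{2q}$ for all $u\in[0,R]$. Substitute $u=sS$, multiply by $(r/s)^{2q}\le1$, and maximize over $s\in[r,R]$. We obtain
$$2\theta Q\le\Phi(x,r)^2+Q\,\mathbb ES^{2q}.$$
Since $\mathbb ES^{2q}<2\theta$, the first claim follows.

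Suppose that $Z$ contains a ball, and take the largest concentric ball contained in $Z$. A slightly larger ball lies in $U$. By the first claim $M$ vanishes on it, so by Definition 1 it lies in $Z$. This contradiction shows that $Z$ has empty interior.

Hence $\Phi(x,R_0)>0$ on the compact set $\{D\le R_0\}$, and by continuity it is bounded below there. The first claim with $R=R_0$ now gives $\Phi(x,r)\ge cr^q$. ∎

## A.2 Proof of Lemma 7

We use the following covering estimate.

**Lemma 15** *Let $A_0,\dots,A_{J-1}\subset\mathbb R^n$ be disjoint Borel sets, and let $\varepsilon\in(0,1)$. Let $N(u)$ be the number of $j$ such that $|A_j\cap B|>\varepsilon|B|$ for some ball $B$ centered at $u$ with radius at most $4\rho$. For every ball $B_0$ of radius $\rho$,*
$$\int_{B_0}(1+\lambda)^{N(u)}\,du\le C(n,\varepsilon)\rho^n,\qquad\text{where }\lambda=\frac{\varepsilon}{2\cdot11^n}.$$

**Proof.** For each $j$, the Vitali covering lemma gives a countable disjoint family $\mathcal B_j$ of such balls, centered in $B_0$, whose fivefold dilates cover the points of $B_0$ at which $j$ is counted. Let $\mathcal B$ be the union of these families, with multiplicity. Then $N\le N':=\sum_{B\in\mathcal B}1_{5B}$ on $B_0$.

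The sets $B\cap A_j$, for $B\in\mathcal B_j$ and all $j$, are pairwise disjoint. So the members of $\mathcal B$ contained in a ball $V$ have total volume at most $|V|/\varepsilon$. Taking $V=5B_0$ gives $\sum_{B\in\mathcal B}|5B|\le C\rho^n$.

If $B'$ is no larger than $B$ and $5B'$ meets $5B$, then $B'\subset11B$. The sum of $|5B'|$ over all such $B'\in\mathcal B$ is therefore at most $(11^n/\varepsilon)|5B|$.

Order each $m$-element subfamily by decreasing radius, and bound the volume of the intersection of its dilates by that of the smallest one. Summing successively, from the smallest ball to the largest, gives
$$\int\binom{N'}m\le C\rho^n(11^n/\varepsilon)^{m-1}\qquad(m\ge1).$$
Multiply by $\lambda^m$, sum over $m$, and add $|B_0|$. ∎

**Proof of Lemma 7.** Put $H=\Phi(x,\rho)$ and $F=B(x,\rho)\cap\{M\le t\}$. Since $I(\mu)\ge(2\rho)^{-n}$, we may assume that $H>t$.

*Step 1: a hole at each level.* For $s\in(t,H]$, let
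$$A_s(\eta)=\{u\in\eta^\perp:\theta s\le L(u,\eta)\le\Delta s\}.$$
Fix $z\in F$. Since $\Phi(z,0)\le t$ and $\Phi(z,2\rho)\ge H$, there is $r\in(0,2\rho]$ with $\Phi(z,r)=s$. Choose $w\in B(z,r)$ with $M(w)=s$. Note that $B(w,r)\subset B(z,2r)\subset U$.

By (4) and (1), with probability at least $\theta$ we have $M\ge as$ on the whole plane $w+\eta$. A uniform direction in a uniform plane is a uniform direction in $\mathbb R^d$. Hence $M(y)\ge as$ for at least a fraction $\theta$ of the points $y\in B(w,r)$.

For each such $y$, (4) gives $\mathbb P(L(y,\eta)\ge\theta s)\ge\theta$. Also $L(y,\eta)\le\Phi(z,2r)\le\Delta s$, and $L(y,\eta)=L(\pi_\eta y,\eta)$. Therefore
$$\mathbb E\,\big|\{y\in B(z,2r):\pi_\eta y\in A_s(\eta)\}\big|\ge\theta^2|B(w,r)| .$$
The fibers of $\pi_\eta$ in $B(z,2r)$ have $k$-dimensional volume at most $(4r)^k$. So there is $\varepsilon=\varepsilon(\theta,k,d)>0$ such that the expected fraction of the ball $\pi_\eta B(z,2r)$ occupied by $A_s(\eta)$ is at least $2\varepsilon$. This fraction then exceeds $\varepsilon$ with probability at least $\varepsilon$.

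*Step 2: many levels.* Let $b=2\Delta/\theta$ and $J=\lceil\log(H/t)/\log b\rceil$. The levels $s_j=Hb^{-j}$, for $0\le j<J$, lie in $(t,H]$, and the sets $A_{s_j}(\eta)$ are disjoint. Let $N_\eta$ be their counting function from Lemma 15. It is jointly measurable in $\eta$ and $u$, since rational radii suffice in its definition. Put
$$W_\eta=\{u\in\pi_\eta B(x,\rho):N_\eta(u)\ge\varepsilon J/2\}.$$
By Step 1, $\mathbb EN_\eta(\pi_\eta z)\ge\varepsilon J$. As $N_\eta\le J$, it follows that
$$\mathbb P(\pi_\eta z\in W_\eta)\ge\varepsilon/2\qquad\text{for every }z\in F.$$
On the other hand, Lemma 15 gives, for every $\eta$,
$$|W_\eta|\le C\rho^n(1+\lambda)^{-\varepsilon J/2}\le C\rho^n(t/H)^\beta,$$
with $\beta=\beta(\theta,k,d)\in(0,1)$.

*Step 3: energy.* We may assume that $I(\mu)<\infty$. Integrate over $z$ with respect to $\mu$, and apply the Cauchy–Schwarz inequality and Lemma 2:
$$\frac\varepsilon2\le\mathbb E\int_{W_\eta}f_\eta\le C\Big(\rho^n(t/H)^\beta I(\mu)\Big)^{1/2}.$$
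This proves the lemma. ∎

## A.3 Proofs of Lemma 8 and Corollary 9

For a probability measure $\mu$, let $\mu_\delta$ be its convolution with the uniform distribution on $B(0,\delta)$. Then
$$I(\mu_\delta)\le C\iint\max(|z-w|,\delta)^{-n}\,d\mu(z)\,d\mu(w).\tag{8}$$
For pairs with $|z-w|\ge4\delta$, this follows from the triangle inequality. For the other pairs, the average of $|\cdot|^{-n}$ over any ball of radius $\delta$ is at most $C\delta^{-n}$, because $n<d$.

**Proof of Lemma 8.** Let $v$ be the probability in question, and assume $v>0$. Let $\mu$ be the law of the lexicographically first point of the compact set $F\cap(x+\eta)$, conditioned on this set being nonempty. Every $w\in F$ has $|w-x|\ge\rho/2$, so (2) gives
$$\mu(B(w,r))\le v^{-1}\,\mathbb P\big(x+\eta\text{ meets }B(w,r)\big)\le Cv^{-1}(r/\rho)^n .$$
Take $\delta=\min(\rho,t/G)$. Splitting (8) into dyadic ranges of $|z-w|$ yields
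$$I(\mu_\delta)\le Cv^{-1}\rho^{-n}\log(2+G\rho/t).$$
The measure $\mu_\delta$ is supported on $B(y,2\rho)\cap\{M\le2t\}$. So Lemma 7 gives $I(\mu_\delta)\ge c\rho^{-n}(\Phi(y,\rho)/t)^\beta$. Comparing the two bounds proves the lemma. ∎

**Proof of Corollary 9.** Let $G$ be a Lipschitz constant for $M$ on $\{D\le100R_0\}$. Cover $\{z:\rho\le|z-x|\le R_0\}$ by $O(\log(1/t))$ annuli $\{r/2\le|z-x|\le r\}$ with $\rho\le r\le2R_0$. Apply Lemma 8 to each ball $B(x,r)$, and use $\Phi(x,r)\ge\Phi(x,\rho)$.

Cover the rest of $K_t\setminus B(x,\rho)$ by a fixed finite family of balls $B(y,R_0)$ with $D(y)\le R_0$. Lemma 8 applies to these too, and Lemma 6 gives $\Phi(y,R_0)\ge c\ge c'\Phi(x,\rho)$. Summing the bounds completes the proof. ∎

## A.4 Proof of Lemma 10

**Proof.** Put $R=D(x)$, $H=\Phi(x,R)$, $t_i=(1-a)^iM(x)$ and $g(t)=t\log^{3/\beta}(1/t)$. We take $x$ close enough to $Z$ that $2R\le R_0$ and $t_0$ is small. In particular, $g$ is increasing and $g(t)\ge2t$ on $(0,t_0]$. We may assume that $H>g(t_0)$.

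Starting from $x_0=x$, we construct points with $M(x_i)\le t_i$, stopping if a point falls outside $B(x,R)$. Suppose that $x_i\in B(x,R)$. Then
$$\Phi(x_i,0)\le t_i<g(t_i)<H\le\Phi(x_i,2R),$$
so there is $\rho_i\in(0,2R)$ with $\Phi(x_i,\rho_i)=g(t_i)$. Since $M$ is Lipschitz, $\rho_i\ge ct_i\ge t_i^2$.

By Corollary 9, the plane $x_i+\eta$ meets $K_{t_i}\setminus B(x_i,\rho_i)$ with probability at most $C/\log(1/t_i)<\theta$. By (4), it meets $K_{t_{i+1}}$ with probability at least $\theta$. Hence there is a point
$$x_{i+1}\in K_{t_{i+1}}\cap B(x_i,\rho_i).$$

Fix $q>p$. Lemma 6 gives $H\le C(R/\rho_i)^qg(t_i)$. Also $g(t_i)\le(1-a)^i(1+Ci)^{3/\beta}g(t_0)$. Therefore
$$\sum_i\rho_i\le CR\sum_i\big(g(t_i)/H\big)^{1/q}\le CR\big(g(t_0)/H\big)^{1/q}.$$
Either the sequence leaves $B(x,R)$, or it converges to a point of $Z$. In both cases $\sum_i\rho_i\ge R$. Thus $H\le Cg(t_0)$. ∎

## A.5 Proof of Theorem 3

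**Proof.** Take $p<q'<q$. By Lemmas 6 and 10, near $Z$ we have
$$cD(x)^{q'}\le\Phi(x,D(x))\le CM(x)^{q'/q}\le C\ell(x)^{q'/q}.$$
This is the error bound near $Z$. It extends to any bounded set by compactness.

For the bounds on $p$, use (6) and the inequality $(\log\Gamma)''(u)\ge1/u$:
$$\log\frac1{2\theta}=\int_{n/2}^{d/2}\int_0^p(\log\Gamma)''(u+v)\,dv\,du\ge\frac k2\log\Big(1+\frac{2p}d\Big).$$
This gives the first bound. The second follows from $y^{1/k}-1\le(y-1)/k$ with $y=(2\theta)^{-2}$.

Finally, suppose that $\dim_HZ>n-\beta$, and choose $s$ with $n-\beta<s<\min(n,\dim_HZ)$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), some set $Z\cap B(z,R_0)$ with $z\in Z$ carries a probability measure $\mu$ such that $\mu(B(w,r))\le Cr^s$ for all $w,r$.

By (8), $I(\mu_\delta)\le C\delta^{s-n}$. For small $\delta$, the measure $\mu_\delta$ is supported on $B(z,2R_0)\cap\{M\le C\delta\}$, so Lemma 7 gives $I(\mu_\delta)\ge c\delta^{-\beta}$. Since $n-s<\beta$, these bounds contradict each other as $\delta\to0$. ∎

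## A.6 Proof of Theorem 4

**Proof.** (i) For $\ell=|x|^s$ we have $M=\ell$, and $L/M$ has the law of $S^s$. So we may take $2\theta_s=\mathbb ES^{2s}-(\mathbb ES^s)^2$. By Stirling's formula, $\mathbb ES^{2s}\sim C_0s^{-k/2}$, where $C_0=\Gamma(d/2)/\Gamma(n/2)$. Hence $2\theta_s\sim C_0s^{-k/2}$, and (6) gives $p\sim s$.

(ii) Let $Z=\{0\}$ and $s>q^*(\ell)$. Smoothness gives $\ell(y)=O(|y|^2)$ near $0$, so $s>2$. For a small $r>0$, put $\psi(y)=\min(|y|,r)^s$. The ratio $\ell/\psi$ tends to infinity both at $0$ and at infinity, so it attains its minimum at some $x\ne0$. We have $\ell(x)\le\min_{|y|=r}\ell(y)$, so $x\in U$ if $r$ is small.

Write $\operatorname{dist}(0,x+\eta)=S|x|$. Every $y\in x+\eta$ satisfies $\psi(y)\ge S^s\psi(x)$. By the choice of $x$, it follows that $L(x,\eta)\ge S^s\ell(x)\ge S^sM(x)$. Now (3) and Bernoulli's inequality give
$$2\theta\le\mathbb E(1-S^s)^2\le\frac{s^2}4\,\mathbb E(1-S^2)^2=\frac{s^2}4\cdot\frac{k(k+2)}{d(d+2)}\le\frac{s^2(k+1)^2}{4d^2}.$$
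Let $s$ decrease to $q^*(\ell)$. ∎

## A.7 Proof of Theorem 5

**Proof.** The walk almost surely enters $K_{t_*}$, so we may assume that it starts there. By (4), $\mathbb E\ell(x_i)\le(1-2\theta)^i$.

For $z\in Z$ and every $q>p$, Lemma 6 and Lipschitz continuity give $cr^q\le\Phi(z,r)\le Cr$ for small $r$. Hence $p\ge1$.

Fix $\lambda\in(1-2\theta,1)$ and $p<q'<q$. Put $t_i=\lambda^i$ and $\rho_i=t_i^{1/q}\ge t_i^2$. By Markov's inequality, $\sum_i\mathbb P(\ell(x_i)>t_i)<\infty$.

If $\ell(x_i)\le t_i$, then $x_{i+1}\in K_{t_i}$. For large $i$, Lemma 6 gives $\Phi(x_i,\rho_i)\ge ct_i^{q'/q}$. Applying Corollary 9 to each of the $T$ planes, we get
$$\mathbb P\big(\ell(x_i)\le t_i,\ |x_{i+1}-x_i|>\rho_i\big)\le CT\,i^2\lambda^{i\beta(1-q'/q)}.$$
This is summable as well.

By the Borel–Cantelli lemma, almost surely $\ell(x_i)\le\lambda^i$ and $|x_{i+1}-x_i|\le\lambda^{i/q}$ for all large $i$. So the walk has finite length, its limit lies in $Z$, and $\limsup_i|x_i-x_\infty|^{1/i}\le\lambda^{1/q}$. Let $\lambda\downarrow1-2\theta$ and $q\downarrow p$ along sequences. ∎

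## A.8 Proof of Theorem 11

**Proof.** (i) We have $\ell(x_i)\le\tilde\ell(x_i)\le t_*$ for all $i$. A minimizer of the clean loss on $x_i+\eta$ lies in $K_{t_*}$, where $h\le1$. Comparing $x_{i+1}$ with this point and using (4), we obtain
$$\mathbb E\tilde\ell(x_{i+1})\le(1-2\theta)\,\mathbb E\tilde\ell(x_i)+\epsilon .$$
For $N=\lceil\log(1/\epsilon)/(2\theta)\rceil$, it follows that $\mathbb E\tilde\ell(x_N)\le\epsilon+\epsilon/(2\theta)\le\epsilon/\theta$. So with probability at least $1-\gamma$, we have $\ell(x_i)\le\tilde\ell(x_N)\le\epsilon/(\theta\gamma)$ for all $i\ge N$. Apply Theorem 3 on $K_{t_*}$.

(ii) Since $s<q^*(\ell)$, there are points $y\notin Z$ arbitrarily close to $Z$ with $\ell(y)<\epsilon:=(D(y)/2)^s$. Choose $0\le h\le1$ with $h(y)=0$ and $h=1$ outside $B(y,D(y)/2)$. Then $\{\tilde\ell<\epsilon\}$ is a nonempty open subset of this ball, on which $D\ge\epsilon^{1/s}$. As noted in Section 4.2, the walk almost surely enters this set and stays there. ∎

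## A.9 Proof of Theorem 12

In the plane with coordinates $(u,v)$, call a line *steep* if it has the form $u=u_0+\sigma v$ with $|\sigma|\le1/2$. Let $\Sigma=[-1,1]\times\{0\}$.

**Lemma 16** *There is a compact set $F\subset\mathbb R^2$, within distance $1$ of $\Sigma$, with two properties.*

*(i) Every steep line that meets $\Sigma$ meets $F$.*

*(ii) For every $x\in\mathbb R^2$ and almost every $\tau\in[0,1]$, the line of slope $\tau$ through $x$ misses $F\setminus\{x\}$.*

**Proof.** The *width* of a segment is the length of its horizontal projection. Let $\tau,\tau'\in[0,1]$. To *turn* a finite family of segments from slope $\tau$ to slope $\tau'$, first cut it into short pieces. Then replace each piece by a segment of slope $\tau'$ with the same midpoint and $1+|\tau-\tau'|$ times the width.

The map $(u,v)\mapsto u-\sigma v$ sends a segment of slope $\tau$ and width $\lambda$ to an interval of length $\lambda(1-\sigma\tau)$. For $|\sigma|\le1/2$ we have
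$$1-\sigma\tau\le(1+|\tau-\tau'|)(1-\sigma\tau').$$
So every steep line that meets the old family meets the new one. If the pieces are short enough, the new family lies in any prescribed neighborhood of the old one.

*Construction.* Start with $\Sigma$ and its open $1$-neighborhood $V_0$. At stage $j\ge1$ we have finitely many horizontal segments, of total width $w$, inside an open set $V_{j-1}$. Put $\delta=1/j$ and choose an integer $m\ge10w/\delta^2$. Cut the segments into pieces, each lying in an open disc $O$ of diameter at most $\delta/(4m)$ with $\overline O\subset V_{j-1}$.

Consider one piece, of width $\lambda$, and put $O_0=O$. Turn it successively to the slopes $1/m,2/m,\dots,1$, performing the $i$th turn inside $O_{i-1}$. After the $i$th turn, choose a thin open neighborhood $O_i\subset O_{i-1}$ of the resulting family; its thickness is specified below. Each of these families has total width at most $e\lambda$. Finally, turn back to slope $0$ inside $O_m$.

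Let $V_j$ be the union of the sets $O_m$ over all pieces. Then $\overline{V_j}\subset V_{j-1}$, so $F=\bigcap_jV_j$ is compact and satisfies (i).

*Proof of (ii).* Fix $x$, and let $\tau(z)$ be the slope of the line from $x$ to $z$. Suppose that a disc $O$ of stage $j$ contains a point $z_0$ with $\tau(z_0)\in[0,1]$, at horizontal distance at least $\delta$ from $x$. Throughout $O$, the horizontal distance to $x$ is then at least $3\delta/4$. Moreover, on $O$ we have $|\tau-\tau(z_0)|\le1/m$, and $\tau$ is $(3/\delta)$-Lipschitz.

Choose $i\in\{1,\dots,m\}$ with $|\tau(z_0)-i/m|\le1/m$. Along a segment of slope $i/m$ in $O$,
$$\Big|\frac{d\tau}{du}\Big|=\frac{|i/m-\tau|}{|u-x_1|}\le\frac3{m\delta}.$$
So $\tau$ maps the segments of the $i$th family to intervals of total length less than $9\lambda/(m\delta)$. The number of segments and the Lipschitz bound do not depend on $x$. We can therefore choose $O_i$, independently of $x$, so thin that $|\tau(O_i)|\le10\lambda/(m\delta)$ in this situation.

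Sum over the pieces. The slopes in $[0,1]$ of the lines through $x$ that meet $F$ at horizontal distance at least $1/j$ from $x$ form a set of measure at most $10w/(m\delta)\le1/j$. These sets increase with $j$, so they are all null. ∎

**Proof of Theorem 12.** Let $F'=(F+(0,10))\cup(F-(0,10))$, and put
$$Z=F'\times[-1,1]^{n-1}\times\{0\}^{k-1}\ \subset\ E:=\mathbb R^{n+1}\times\{0\}^{k-1}.$$
Almost surely $(x+\eta)\cap E$ is a line whose direction is uniform in $E$. Call its projection to the first two coordinates the *trace*. The trace has slope in $[0,1]$ with probability $1/4$.

*Step 1: a plane through $x\notin Z$ misses $Z$ with probability at least $1/4$.* If $x\in E$, Lemma 16(ii) shows that almost every plane whose trace has slope in $[0,1]$ misses $Z\setminus\{x\}=Z$.

If $x\notin E$, write the plane as a graph over the coordinates $y_1,y_{n+2},\dots,y_d$. Its equation for $y_2$ is
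$$y_2-x_2=\tau(y_1-x_1)+\sum_{i\ge n+2}b_i(y_i-x_i),$$
where $(\tau,b)$ has a density. Some $x_i$ with $i\ge n+2$ is nonzero, so the slope and intercept of the trace have a joint density. Now apply Lemma 16(ii) at the points of a vertical line disjoint from $F'$. By Fubini's theorem, almost no line with slope in $[0,1]$ meets $F'$. This proves the claim.

*Step 2: on a compact neighborhood $U$ of $Z$, a plane through $x\in U$ meets $Z$ with probability at least some $c_0>0$.* Let $x\in Z$ lie over the lower copy of $F$; the other case is symmetric. Let $\eta_0$ be spanned by $E^\perp$ and the direction from $x$ to $(0,10,0,\dots,0)$.

For all $(x',\eta)$ near $(x,\eta_0)$, the trace is steep and crosses $\Sigma+(0,10)$. Moreover, along the line $(x'+\eta)\cap E$, the coordinates $y_3,\dots,y_{n+1}$ lie in $(-1,1)$ whenever $|y_2-10|\le1$. By Lemma 16(i), this line meets $Z$. Compactness of $Z$ gives the claim.

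*Step 3: the loss.* Choose distinct points $y_j\notin Z$ converging to a point of $Z$. Put $Y=Z\cup\{y_j:j\ge1\}$ and $f=\operatorname{dist}(\cdot,Y)$. For $x\notin Z$, the set $Y\setminus\{x\}$ is compact. By Step 1, the plane $x+\eta$ is at positive distance from it with probability at least $1/4$.

Take $r_1>\max_Uf$. The function $x\mapsto\min_{x+\eta}f$ is $1$-Lipschitz. So by compactness we can choose $0<r_{i+1}<r_i/2$ successively such that
$$\mathbb P\Big(\min_{x+\eta}f\ge r_{i+1}\Big)\ge\frac15\qquad\text{for all }x\in U\text{ with }f(x)\ge r_i .$$
Let $\phi$ be an increasing homeomorphism of $[0,\infty)$ with $\phi(r_i)=2^{-i}$. Considering the $i$ with $r_i\le f(x)<r_{i-1}$, we obtain
$$\mathbb P\Big(\min_{x+\eta}\phi\circ f\ge\tfrac14\phi(f(x))\Big)\ge\frac15\qquad(x\in U\setminus Y).\tag{9}$$

Choose positive numbers $\delta_j\to0$ so small that:

- $\phi(\delta_j)\le\omega(D(y_j))$;
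- $3\delta_j<\operatorname{dist}(y_j,Y\setminus\{y_j\})$;
- with probability at least $1/5$, the plane $y_j+\eta$ is at distance at least $2\delta_j$ from $Y\setminus\{y_j\}$.

Define $\ell=\phi(\delta_j)$ on the disjoint balls $B(y_j,\delta_j)$, and $\ell=\phi\circ f$ elsewhere. This is a continuous loss with zero set $Z$. It satisfies $\ell\ge\phi\circ f$ and $\ell(y_j)\le\omega(D(y_j))$.

We claim that $\mathbb P(L(x,\eta)\ge\ell(x)/4)\ge1/5$ for all $x\in U\setminus Z$. Outside the balls, this follows from (9). If $x\in B(y_j,\delta_j)$, then with probability at least $1/5$ the plane $x+\eta$ stays at distance at least $\delta_j$ from $Y\setminus\{y_j\}$. On such a plane, $\ell\ge\phi(\delta_j)=\ell(x)$.

Thus $M(x)>0$, and Step 2 and (5) give $\operatorname{Var}L\ge c_0\ell(x)^2/80\ge c_0M(x)^2/80$. The loss has gap $c_0/160$, which does not depend on $\omega$. ∎

## A.10 Proof of Theorem 13

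**Proof.** A plane through $x$ perpendicular to $\nabla\ell(x)$ has minimum $\ell(x)$. Hence $M=\ell$.

*Necessity.* Theorem 3 gives $\dim Z<n$. We repeat the proof of Lemma 10 with $g(t)=\Lambda t$, for a large constant $\Lambda$. Only the use of Corollary 9 needs to change.

Since $x_i\in K_{t_i}$ and this set is convex, a plane through $x_i$ that meets $K_{t_i}\setminus B(x_i,\rho_i)$ also meets $K_{t_i}\cap\partial B(x_i,\rho_i)$. On $B(x_i,2\rho_i)$, the nonnegative convex function $\ell$ has Lipschitz constant at most
$$\Phi(x_i,3\rho_i)/\rho_i\le\Delta^2\Lambda t_i/\rho_i .$$
By Lemma 8, the probability of such a plane is at most $C\Lambda^{-\beta}\log(2+\Delta^2\Lambda)$. This is less than $\theta$ for large $\Lambda$.

The rest of that proof gives $\Phi(x,D(x))\le C\ell(x)$. By convexity, $|\nabla\ell(x)|D(x)\le\Phi(x,D(x))$, and (7) follows.

*Sufficiency.* Let $E$ be the affine hull of $Z$. Its codimension is at least $k+1\ge2$. Let $x\notin Z$ be close to $Z$, put $R=D(x)$, and let $z\in Z$ be nearest to $x$. For any fixed $\varepsilon\in(0,1]$,
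$$\ell(y)\asymp\ell(x)\qquad\text{if }y\in B(x,4R)\text{ and }D(y)\ge\varepsilon R.\tag{10}$$
To see this, move $x$ and $y$ a distance $R$ perpendicularly away from $E$. This does not decrease $D$. Because $E$ has codimension at least two, the new points can be joined by a path of length at most $CR$ that stays at distance at least $R$ from $E$. By (7), $|\nabla\log\ell|\le\kappa/(\varepsilon R)$ along the whole route, which proves (10).

We first find planes with a small minimum. Let $e$ be a unit vector perpendicular to $E$. Each $y\in B(z,R)$ is the midpoint of $y\pm2Re$, and (10) applies to both points with $\varepsilon=1$. So $\ell\le C\ell(x)$ on $B(z,R)$. By convexity, $\ell\le C\delta\ell(x)$ on $B(z,\delta R)$ for $\delta\in(0,1)$. By (2),
$$\mathbb P\big(L(x,\eta)\le C\delta\ell(x)\big)\ge c\delta^n.\tag{11}$$

Next we find planes with a large minimum. The set $E-x$ lies in an $n$-dimensional linear subspace $V$, and almost surely $\eta\cap V=\{0\}$. So there is $\varepsilon=\varepsilon(d,k)>0$ such that, with probability at least $1/2$, every angle between $\eta$ and $V$ has sine at least $\varepsilon$. On this event, every $y\in x+\eta$ satisfies
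$$D(y)\ge\varepsilon R\qquad\text{and}\qquad\operatorname{dist}(y,E)\ge\varepsilon|y-x| .$$
If $|y-x|\le R$, then (10) gives $\ell(y)\ge c\ell(x)$. Otherwise put $y'=z+R(y-z)/|y-x|$. Then $y'\in B(x,3R)$ and $\operatorname{dist}(y',E)\ge\varepsilon R$. Convexity and (10) give $\ell(y)\ge\ell(y')\ge c\ell(x)$.

Hence $\mathbb P(L(x,\eta)\ge c\ell(x))\ge1/2$. Combining this with (11), for a small fixed $\delta$, and with (5) gives a gap. ∎

## A.11 Proof of Theorem 14

**Proof.** Suppose that $\ell$ has a gap. Let $M_-(r)$ and $M_+(r)$ be the minimum and maximum of $M$ on the sphere $|x|=r$. For small $r$ they are positive, and the minima defining $L$ can be taken within one fixed cube. Thus $M_\pm$ are first-order definable from the restriction of an analytic function to a cube. Every positive function of one variable that is definable in this way is asymptotic, as $r\downarrow0$, to a constant times a rational power of $r$ (van den Dries, 1986).

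Apply Lemmas 6 and 10 at a point $x$ with $|x|=r$ and $M(x)=M_-(r)$:
$$M_-(r)\le M_+(r)\le\Phi(x,2r)\le CM_-(r)\log^{3/\beta}\frac1{M_-(r)} .$$
The two powers must therefore agree. So $M(x)\asymp|x|^s$, and $s>0$ because $M(0)=0$.

Conversely, suppose that $M(x)\asymp|x|^s$ near $0$. For small $x$, write $\operatorname{dist}(0,x+\eta)=S|x|$. Applying (1) at the point of the plane nearest to $0$ gives $L(x,\eta)\le C(S|x|)^s$. A minimizer $y$ of $\ell$ on the plane has $\ell(y)\le\ell(x)$, so it is also near $0$. Hence $L(x,\eta)=\ell(y)\ge M(y)\ge c(S|x|)^s$.

Thus $L(x,\eta)/M(x)\asymp S^s$ uniformly in $x$. By (2) and (5), $\ell$ has a gap. ∎
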